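\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathtt{i}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pg}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Trace}{Trace}

\begin{document}

\title{Sharp limits of the enhanced semidefinite relaxation\\ for phase quantized waveform design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much the enhanced semidefinite relaxation of Xu, Lu, Deng and Liu can gain over the classical one in phase quantized waveform design. The problem is to maximize a positive semidefinite Hermitian form under a peak-to-average power bound, with $M\geq 3$ equally spaced phases. We prove that the enhanced bound is at least $\kappa_M$ times the classical bound, where $\kappa_M$ is the logarithmic capacity of the regular $M$-gon inscribed in the unit circle. No larger constant works in all dimensions. We then answer a question of these authors by comparing the worst-case ratios of the optimal value to the two bounds. For objectives of rank one, the ratio improves by exactly the factor $1/\kappa_M$, which reduces the loss from order $M^{-2}$ to order $M^{-3}$. For objectives of rank at most $d$ it improves strictly, but for fixed $M$ the gain is exponentially small in $d$. Without a rank bound it does not improve, and exceeding it by a constant is NP-hard.

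\medskip
\noindent\textbf{Keywords} Complex quadratic optimization $\cdot$ Semidefinite relaxation $\cdot$ Approximation ratio $\cdot$ Logarithmic capacity $\cdot$ Schwarz--Christoffel map
\end{abstract}

\section{Introduction}

In this paper, we study the phase quantized waveform design problem
\begin{equation}\label{WD}\tag{WD}
\begin{aligned}
v(Q)=\max~&x^\dag Qx\\
\textrm{s.t.}~&x^\dag x=n,\\
&|x_i|^2\leq\gamma,~x_i\in|x_i|\B,~i=1,\ldots,n.
\end{aligned}
\end{equation}
Here $Q\in\C^{n\times n}$ is nonzero and positive semidefinite, $\gamma\geq1$ bounds the peak-to-average power ratio, and $\B=\{1,\omega,\ldots,\omega^{M-1}\}$ with $\omega=e^{2\pi\ii/M}$ and $M\geq3$. These assumptions hold throughout. The problem comes from radar code design \cite{Maio}. For $\gamma=1$ it is quadratic maximization over the $M$th roots of unity \cite{So,Zhang}, which contains max-3-cut \cite{GW}.

Replacing $xx^\dag$ by a matrix variable gives the classical relaxation
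\begin{equation}\label{CSDP}\tag{CSDP}
v_C(Q)=\max\{Q\cdot X\mid \Trace(X)=n,~X_{ii}\leq\gamma,~X\succeq0\},
\end{equation}
which ignores the phases. Xu, Lu, Deng and Liu \cite{Xu} add the convex hull constraints of all pairs of variables. With the regular polygon $\Pg=\Conv(\B)$ and a real matrix $R$, their relaxation of \eqref{WD} reads
\begin{equation}\label{ECSDP}\tag{ECSDP}
\begin{aligned}
v_E(Q)=\max~&Q\cdot X\\
\textrm{s.t.}~&\Trace(X)=n,~X_{ii}=R_{ii}\leq\gamma,~i=1,\ldots,n,\\
&R_{ij}\geq0,~X_{ij}\in R_{ij}\Pg,~1\leq i<j\leq n,\\
&X\succeq0,~R\succeq0.
\end{aligned}
\end{equation}
Thus $0<v\leq v_E\leq v_C$. The polygon constraints go back to Goemans and Williamson \cite{GW} for $M=3$. They were developed for general $M$ by Lu and coauthors (see \cite{Lu}). Sinjorgo, Sotirov and Anjos \cite{Sinjorgo} study the case $\gamma=1$, derive further cuts, and evaluate $v_E/v$ for particular objectives.

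The known guarantees concern \eqref{CSDP}. Put
\[
s_M=\frac{M}{\pi}\sin\frac{\pi}{M}.
\]
Randomized rounding gives $v\geq\frac{\pi}{4}s_M^2v_C$; see \cite{So,Zhang} for $\gamma=1$ and \cite{Maio} for waveform design. When $Q$ has rank one, the sharp constant is $s_M^2$, the familiar loss of discrete phase shifters (see \cite{Do}).

However, these results say little about the value of the added constraints. The experiments in \cite{Xu} show that $v_E$ is a few percent below $v_C$ at best. That paper ends by asking whether \eqref{ECSDP} can yield a better approximation ratio than \eqref{CSDP}. The only earlier lower bounds on $v_E/v_C$ that we know are $\frac\pi4s_M^2$, which follows from $v_E\geq v$, and $\cos(\pi/M)$, which follows by shrinking the off-diagonal entries.

To state our results, let
\begin{equation}\label{kappa}
\kappa_M=\frac{\Gamma(1+1/M)}{\Gamma(1-1/M)\,\Gamma(1+2/M)}.
\end{equation}
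This number is the logarithmic capacity of $\Pg$ \cite{PS}. Let $\alpha_C(d)$ and $\alpha_E(d)$ be the infima of $v/v_C$ and $v/v_E$ over all $n$ and all $Q$ of rank at most $d$, where $d=\infty$ means no restriction. They are the best guarantees that a rounding scheme can have when it is measured against the relaxation bound. For every $\gamma\geq1$, we prove the following.
\begin{itemize}
\item \emph{The largest enhancement.} The infimum of $v_E/v_C$ over all $n$ and $Q$ is exactly $\kappa_M$ (Theorems \ref{thm:cap} and \ref{thm:sharp}). For $M=3$ this is $0.7305$, while the two earlier bounds are $0.5371$ and $0.5$.
\item \emph{Rank one.} We have $\alpha_E(1)=s_M^2/\kappa_M=1-2\zeta(3)M^{-3}+O(M^{-4})$, whereas $\alpha_C(1)=1-\frac{\pi^2}{3}M^{-2}+O(M^{-4})$ (Theorems \ref{thm:one} and \ref{thm:sharp}).
\item \emph{Higher rank.} For every finite $d$ (Theorem \ref{thm:rank}),
\[
0<\alpha_E(d)-\alpha_C(d)\leq23\sqrt d\,\bigl(\sin(\pi/M)\bigr)^{(d-1)/2}.
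\]
Hence $\alpha_E(\infty)=\alpha_C(\infty)=\frac\pi4s_M^2$. For fixed $M$ and $\gamma$, no polynomial-time algorithm has a larger constant ratio unless P=NP (Theorem \ref{thm:hard}).
\end{itemize}

Our main observation is that the two Schwarz--Christoffel maps of $\Pg$ \cite{DT} form a primal-dual pair. The exterior map produces feasible points of \eqref{ECSDP}, and the derivative of the interior map certifies that the resulting constant is optimal. Several other ingredients are borrowed. Applying a series with nonnegative coefficients entrywise is Schoenberg's device \cite{Schoenberg}, and the dual argument is of Delsarte's linear programming type \cite{Delsarte}. Instances built from points of a sphere go back to Grothendieck (see \cite{AN}), and rank-dependent constants for the classical relaxation appear in \cite{BOV,Hildebrand}. The hardness statement is a short application of a reduction of Bri\"et, Regev and Saket \cite{BRS}, who treat signs and continuous phases.

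Section 2 proves the capacity bound and constructs the dual certificate. Section 3 compares the two relaxations for bounded rank and shows that the capacity bound is sharp. Section 4 treats unrestricted rank, and Section 5 sets the constants against the experiments of \cite{Xu}.

We use the following notation. We write $A\cdot B=\Trace(A^\dag B)$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $D_z$ for the diagonal matrix with diagonal $z$. The support function of $\Pg$ is $\sigma(z)=\max_{p\in\B}\re(\bar zp)$. It is sublinear and $1$-Lipschitz. Moreover, $\sigma(\omega z)=\sigma(z)$ and $\sigma(e^{\ii\theta})=\cos\theta$ for $|\theta|\leq\pi/M$. Hence
\begin{equation}\label{mean}
\frac1{2\pi}\int_0^{2\pi}\sigma(e^{\ii\theta}z)\,d\theta=s_M|z|.
\end{equation}
Complex powers take their principal values.

\section{A capacity bound for the enhanced relaxation}

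In this section, we first remove the moduli from the problem, and then construct the primal and dual objects. Define
\[
\mathcal C_n=\{X\succeq0\mid X_{ii}=1\textrm{ for all }i\},\qquad
\mathcal E_n=\{X\in\mathcal C_n\mid X_{ij}\in\Pg\textrm{ for all }i,j\}.
\]
Let $\hat v(Q)$, $\hat v_E(Q)$ and $\hat v_C(Q)$ be the maxima of $Q\cdot X$ over $\{xx^\dag\mid x\in\B^n\}$, $\mathcal E_n$ and $\mathcal C_n$, respectively. Below, $v_\bullet$ stands for any one of $v$, $v_E$, $v_C$.

\begin{lemma}\label{lem:red}
(a) $v_\bullet(Q)$ is the maximum of $\hat v_\bullet(D_rQD_r)$ over all $r\in[0,\sqrt\gamma]^n$ with $\|r\|^2=n$.

(b) If $Q$ has order $n$ and $Q\oplus0$ has order $n'\geq\gamma n$, then $v_\bullet(Q\oplus0)=\gamma\hat v_\bullet(Q)$.
\end{lemma}
\begin{proof}
Every $X\succeq0$ equals $D_rCD_r$ with $r_i=X_{ii}^{1/2}$ and $C\in\mathcal C_n$, where we take $C_{ij}=0$ if $i\neq j$ and $r_ir_j=0$. If $(X,R)$ is feasible to \eqref{ECSDP}, then $0\leq R_{ij}\leq r_ir_j$. Since $0\in\Pg$, this gives $C\in\mathcal E_n$. Conversely, any $C\in\mathcal E_n$ and any admissible $r$ give the feasible point $(D_rCD_r,rr^\top)$. This proves (a) for $v_E$, and the other two cases are immediate.

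For (b), consider the function
\[
z\mapsto\hat v_\bullet(D_zQD_z^\dag)=\max_C\|C^{1/2}D_zQ^{1/2}\|_F^2,
\]
which is convex on $\C^n$. It equals $\hat v_\bullet(Q)$ for $z\in\B^n$, because each of the three sets is then invariant under $C\mapsto D_z^\dag CD_z$. So it is at most $\hat v_\bullet(Q)$ on $\Pg^n\supseteq[0,1]^n$. Appending zero rows and columns does not change $\hat v_\bullet$, and thus (a) gives $v_\bullet(Q\oplus0)\leq\gamma\hat v_\bullet(Q)$. For equality, take $r_i^2=\gamma$ for $i\leq n$ and $r_i^2=(n'-\gamma n)/(n'-n)\leq1$ for $i>n$.
\end{proof}

By Lemma \ref{lem:red}, the infima of $v/v_E$, $v/v_C$ and $v_E/v_C$ over all $n$ and all $Q$ of rank at most $d$ do not depend on $\gamma$.

Next, we construct a map from the unit disk to $\Pg$ that preserves positive semidefiniteness when it is applied entrywise. For $0<\theta<2\pi/M$, put $\phi(\theta)=(2\sin(M\theta/2))^{2/M}$. From $1-e^{-\ii M\theta}=2\sin(M\theta/2)e^{\ii(\pi-M\theta)/2}$ and its conjugate we obtain
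\begin{equation}\label{sc}
e^{\ii\theta}(1-e^{-\ii M\theta})^{2/M}=e^{\ii\pi/M}\phi(\theta),\qquad
e^{\ii\theta}(1-e^{\ii M\theta})^{-2/M}=e^{\ii\pi/M}/\phi(\theta).
\end{equation}

\begin{proposition}\label{prop:primal}
There are numbers $b_k>0$ with $\sum_{k\geq1}b_k=1-\kappa_M$ such that
\[
F(z)=\kappa_Mz+\sum_{k\geq1}b_k\bar z^{\,kM-1}
\]
maps the closed unit disk into $\Pg$. It maps the arc from $\omega^t$ to $\omega^{t+1}$ onto the edge with these endpoints.
\end{proposition}
\begin{proof}
Since $0<2/M<1$, we have $(1-w)^{2/M}=1-\sum_{k\geq1}\beta_kw^k$ for $|w|\leq1$, with $\beta_k>0$ and $\sum_k\beta_k=1$. Define
\[
\Psi(z)=z+\sum_{k\geq1}\frac{\beta_k}{kM-1}\bar z^{\,kM-1}.
\]
Then $\Psi(\omega z)=\omega\Psi(z)$. Termwise differentiation and \eqref{sc} give
\[
\frac{d}{d\theta}\Psi(e^{\ii\theta})=\ii e^{\ii\theta}(1-e^{-\ii M\theta})^{2/M}=\ii e^{\ii\pi/M}\phi(\theta),\qquad0<\theta<2\pi/M.
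\]
This derivative has constant direction, so $\Psi(e^{\ii\theta})$ runs along the segment from $\Psi(1)$ to $\omega\Psi(1)$. As $\omega-1=2\ii e^{\ii\pi/M}\sin(\pi/M)$, the beta integral yields
\[
2\sin\frac\pi M\,\Psi(1)=\int_0^{2\pi/M}\phi(\theta)\,d\theta=\frac{2\pi}{M}\,\frac{\Gamma(1+2/M)}{\Gamma(1+1/M)^2}.
\]
The reflection formula $\Gamma(1+1/M)\Gamma(1-1/M)=1/s_M$ now gives $\Psi(1)=1/\kappa_M$. Hence $F=\kappa_M\Psi$ has the stated form and boundary behavior. It is harmonic in the disk and continuous on its closure. The maximum principle, applied to each edge inequality of $\Pg$, shows that all its values lie in $\Pg$.
\end{proof}

On the unit circle, $F$ agrees with $\kappa_Mz+\sum_kb_kz^{1-kM}$. This is the conformal map from the exterior of the disk to the exterior of $\Pg$, which is why its leading coefficient is the capacity. We obtain the following theorem.

\begin{theorem}\label{thm:cap}
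For every $X\succeq0$ there is a $Y\succeq0$ with the same diagonal such that $X'=\kappa_MX+(1-\kappa_M)Y$ satisfies $X'_{ij}\in(X_{ii}X_{jj})^{1/2}\Pg$ for all $i,j$. Consequently, every instance of \eqref{WD} satisfies
\[
v_E(Q)\geq\kappa_M\,v_C(Q).
\]
\end{theorem}
\begin{proof}
Write $X=D_rCD_r$ with $r\geq0$ and $C\in\mathcal C_n$, and set $X'_{ij}=r_ir_jF(C_{ij})\in r_ir_j\Pg$. By the Schur product theorem, the matrix $C^{(k)}$ with entries $\bar C_{ij}^{\,kM-1}$ belongs to $\mathcal C_n$. So the first claim holds with $Y=(1-\kappa_M)^{-1}\sum_kb_kD_rC^{(k)}D_r$. If $X$ is optimal for \eqref{CSDP}, then $(X',rr^\top)$ is feasible to \eqref{ECSDP}, and $Q\cdot X'\geq\kappa_MQ\cdot X$ because $Q\cdot Y\geq0$.
\end{proof}

\begin{remark}\label{rem:beam}
The matrix $X'$ does not depend on the objective, keeps the diagonal, and satisfies $X'\succeq\kappa_MX$. The factor $\kappa_M$ therefore also applies to the two beamforming relaxations in \cite[Section 5.2]{Xu}. These maximize the minimum of several positive semidefinite forms under constraints on the diagonal.
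\end{remark}

\begin{remark}
For each $i,j$, the pair $(rr^\top,X'_{ij})$ is a convex combination of pairs $(rr^\top,x_i\bar x_j)$ with $x$ feasible to \eqref{WD} and of modulus $r$. So Theorem \ref{thm:cap} remains true after adding any valid convex constraints, each of which involves only $R$ and one off-diagonal entry of $X$.
\end{remark}

We now show that the coefficient $\kappa_M$ in Proposition \ref{prop:primal} cannot be increased. The certificate is $zf'(z)$, where $f'(z)=(1-z^M)^{-2/M}$ is, up to scale, the derivative of the interior conformal map of $\Pg$.

\begin{proposition}\label{prop:dual}
Let $K(\theta)=\sum_{m\in\mathbb Z}c_me^{\ii m\theta}$ with $c_m\geq0$ and $\sum_mc_m<\infty$. If $K(\theta)\in\Pg$ for all $\theta$, then $c_1\leq\kappa_M$.
\end{proposition}
\begin{proof}
Let $G(\theta)=e^{\ii\theta}(1-e^{\ii M\theta})^{-2/M}$, which is integrable since $M\geq3$. Write $(1-w)^{-2/M}=\sum_{k\geq0}\lambda_kw^k$, where $\lambda_0=1$ and all $\lambda_k>0$. For $|w|=1$ and $0<t<1$ we have $|1-tw|\geq|1-w|/2$. Letting $t\to1$ and using dominated convergence, we find that the Fourier coefficient of $G$ is $\lambda_k$ at frequency $1+kM$, $k\geq0$, and zero at all other frequencies.

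By \eqref{sc} and $G(\theta+2\pi/M)=\omega G(\theta)$, the number $G(\theta)$ is an outer normal of the edge of $\Pg$ that contains $F(e^{\ii\theta})$. Therefore
\[
\re\bigl(\overline{G(\theta)}K(\theta)\bigr)\leq\re\bigl(\overline{G(\theta)}F(e^{\ii\theta})\bigr)
\]
for almost all $\theta$. The mean of the left side is $\sum_{k\geq0}\lambda_kc_{1+kM}\geq c_1$. The mean of the right side is $\kappa_M$, since $G(\theta)$ and $F(e^{\ii\theta})$ have only the frequency $1$ in common.
\end{proof}

\section{Comparisons of the worst-case ratios}

In this section, we compare $\alpha_E(d)$ with $\alpha_C(d)$ for finite $d$. The theorems hold for every $\gamma\geq1$. By Lemma \ref{lem:red}, it suffices to prove them for $\gamma=1$, where $v_\bullet=\hat v_\bullet$.

\subsection{Objectives of rank one}

We apply Proposition \ref{prop:dual} by arranging the Gram vectors of a feasible matrix around a circle.

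\begin{theorem}\label{thm:one}
If $Q$ has rank one, then $v(Q)\geq(s_M^2/\kappa_M)\,v_E(Q)$.
\end{theorem}
\begin{proof}
Let $Q=hh^\dag$, let $X\in\mathcal E_n$ be optimal, and write $X_{jk}=y_j^\dag y_k$. Then $v_E=\|w\|^2$ for $w=\sum_jh_jy_j$. Put $u=w/\|w\|$ and
\[
\mathcal Z=\Conv\{\omega^tu^\dag y_j\mid0\leq t<M,~1\leq j\leq n\}\subset\C.
\]
This set is invariant under multiplication by $\omega$ and differs from $\{0\}$, so it is a polygon with nonempty interior. Its counterclockwise edge vectors split into orbits $f_l\B$. The orbit $f_l\B$ is the set of edge vectors of $p_l\Pg$, where $p_l=f_l/(\omega-1)$. Hence $\mathcal Z$ is a translate of the Minkowski sum $\sum_lp_l\Pg$. Both sets are invariant under $\omega$, so they are equal. The support function of $\mathcal Z$ is thus
\[
\sigma_{\mathcal Z}(z)=\max_{c\in\mathcal Z}\re(\bar zc)=\sum_l\sigma(\bar p_lz).
\]
Let $L=\sum_l|p_l|$. Since $\B$ is closed under conjugation, $\max_{x\in\B^n}|\sum_jh_jx_j|=\sqrt v$. Therefore
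\begin{equation}\label{one1}
\sqrt{v_E}=\sum_j\re(h_ju^\dag y_j)\leq\sum_j\sigma_{\mathcal Z}(\bar h_j)
=\sum_l\max_{x\in\B^n}\re\Bigl(p_l\sum_jh_jx_j\Bigr)\leq L\sqrt v.
\end{equation}

It remains to bound $L$. Choose a piecewise constant, $2\pi$-periodic function $y(\theta)$ with values among the vectors $\omega^ty_j$ such that
\[
\re\bigl(e^{-\ii\theta}u^\dag y(\theta)\bigr)=\sigma_{\mathcal Z}(e^{\ii\theta}).
\]
Every inner product $y(\varphi)^\dag y(\theta)$ has the form $\omega^tX_{jk}$ and so lies in $\Pg$. Let $\hat y_m$ be the Fourier coefficients of $y$. By Parseval's identity and convexity,
\[
K(\theta)=\frac1{2\pi}\int_0^{2\pi}y(\varphi)^\dag y(\varphi+\theta)\,d\varphi=\sum_m\|\hat y_m\|^2e^{\ii m\theta}
\]
satisfies the assumptions of Proposition \ref{prop:dual}. Together with \eqref{mean}, this gives
\begin{equation}\label{one2}
\sqrt{\kappa_M}\geq\|\hat y_1\|\geq\re(u^\dag\hat y_1)=\frac1{2\pi}\int_0^{2\pi}\sigma_{\mathcal Z}(e^{\ii\theta})\,d\theta=s_ML.
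\end{equation}
The theorem follows from \eqref{one1} and \eqref{one2}.
\end{proof}

One family of instances shows that Theorems \ref{thm:cap} and \ref{thm:one} are both sharp. It is the usual worst case for phase quantization, and its value $v$ is known (compare \cite{Do}).

\begin{theorem}\label{thm:sharp}
For $\gamma=1$ and $Q=hh^\dag$ with $h_j=e^{2\pi\ii j/(Mn)}$, $j=1,\ldots,n$, we have
\[
v_C=n^2,\qquad v=\frac{s_M^2}{s_{Mn}^2}\,n^2,\qquad\kappa_Mn^2\leq v_E\leq\frac{\kappa_M}{s_{Mn}^2}\,n^2.
\]
Consequently, for every $\gamma\geq1$,
\[
\inf_{n,Q}\frac{v_E(Q)}{v_C(Q)}=\kappa_M\qquad\textrm{and}\qquad\alpha_E(1)=\frac{s_M^2}{\kappa_M}.
\]
\end{theorem}
\begin{proof}
The entries of a matrix in $\mathcal C_n$ have modulus at most one, and $hh^\dag\in\mathcal C_n$. So $v_C=n^2$. Next, $\sqrt v=\max_\theta\sum_j\sigma(e^{\ii\theta}h_j)$. Reduced modulo $2\pi/M$ to $[-\pi/M,\pi/M)$, the arguments of the numbers $e^{\ii\theta}h_j$ form an arithmetic progression with $n$ terms and step $2\pi/(Mn)$. If $\theta_0$ is its midpoint, the sum equals
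\[
\cos\theta_0\,\frac{\sin(\pi/M)}{\sin(\pi/(Mn))}.
\]
The value $\theta_0=0$ occurs, which gives $v$. The bounds on $v_E$ are Theorems \ref{thm:cap} and \ref{thm:one}. Since $s_{Mn}\to1$ as $n\to\infty$, the two infima follow.
\end{proof}

Thus the enhancement improves the rank-one ratio by the largest factor that Theorem \ref{thm:cap} allows. The Taylor series of $\log\Gamma$ at $1$ gives
\[
\log\kappa_M=-\frac{\pi^2}{3M^2}+\frac{2\zeta(3)}{M^3}+O(M^{-4}),\qquad\log s_M^2=-\frac{\pi^2}{3M^2}+O(M^{-4}).
\]
The terms of order $M^{-2}$ cancel in $s_M^2/\kappa_M$, which yields the expansion stated in Section 1.

\subsection{Objectives of bounded rank}

Let $\mathcal S$ be the unit sphere of $\C^d$, and let $g$ be uniformly distributed on $\mathcal S$. For $d\geq2$, we have $\Pr(|g_1|^2>t)=(1-t)^{d-1}$ on $[0,1]$. Put
\[
\rho_d=d\,(\E|g_1|)^2=\frac\pi4\cdot\frac{d\,\Gamma(d)^2}{\Gamma(d+1/2)^2},
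\]
so that $\rho_1=1$ and $\rho_d\to\pi/4$. By \eqref{mean} and unitary invariance,
\begin{equation}\label{sph}
\E\,\sigma(b^\dag g)=s_M\sqrt{\rho_d/d}\;\|b\|\qquad\textrm{for all }b\in\C^d.
\end{equation}

Since $n$ is unbounded, we describe instances by measures. Let $\mu$ be a probability measure on pairs $(a,z)\in\mathcal S\times\C^d$ with $\|z\|\leq1$. Let $W\succeq0$ be a $d\times d$ matrix with $\|W\|_F=1$. Define
\[
V(\mu)=\max_{u\in\mathcal S}\int\sigma(a^\dag u)\,d\mu,\qquad U(\mu,W)=\int\re(z^\dag Wa)\,d\mu.
\]
Note that $V(\mu)>0$ by \eqref{sph}. The inequality in the next lemma is a standard averaging argument. We also need its equality case.

\begin{lemma}\label{lem:eq}
We have $V(\mu)\geq s_M\sqrt{\rho_d}\,U(\mu,W)$. If equality holds, then the support of $\mu$ is $\{(a,a)\mid a\in\Sigma\}$ for a compact set $\Sigma\subseteq\mathcal S$ that meets every complex line through the origin.
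\end{lemma}
\begin{proof}
By \eqref{sph} and $\E\|Wg\|^2=1/d$,
\[
s_M\sqrt{\rho_d}\,U\leq s_M\sqrt{\rho_d}\int\|Wa\|\,d\mu=\sqrt d\;\E\int\sigma(a^\dag Wg)\,d\mu\leq\sqrt d\;V\,\E\|Wg\|\leq V.
\]
Suppose that all three inequalities are equalities. The last one makes $\|Wg\|$ constant, so $W=I/\sqrt d$. The first then gives $z=a$ on the support. The second gives $\int\sigma(a^\dag u)\,d\mu=V$ for all $u\in\mathcal S$.

By \eqref{mean}, $\int|a^\dag u|\,d\mu$ is then constant on $\mathcal S$, and averaging over $u$ shows that the constant is $\E|g_1|$. Let $\nu$ be the law of $a$ under $\mu$ minus the law of $g$. We have shown that $\int|a^\dag u|\,d\nu(a)=0$ for every $u\in\C^d$.

For a standard complex Gaussian vector $\xi$ and $a,b\in\mathcal S$, the classical formula for the correlation of two Rayleigh variables \cite{Middleton} states that
\[
\E\,|a^\dag\xi|\,|b^\dag\xi|=\frac\pi4\sum_{k\geq0}\binom{1/2}{k}^2|a^\dag b|^{2k}.
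\]
The series converges uniformly. Integrating against $\nu\otimes\nu$ gives
\[
0=\sum_{k\geq0}\binom{1/2}{k}^2\Bigl\|\int(aa^\dag)^{\otimes k}\,d\nu(a)\Bigr\|_F^2.
\]
No coefficient vanishes, so $aa^\dag$ and $gg^\dag$ have the same moments. Being bounded, they have the same law. Hence the compact set $\{aa^\dag\mid a\in\Sigma\}$ contains every orthogonal projector of rank one.
\end{proof}

The polygon constraints exclude such a set $\Sigma$ for a topological reason.

\begin{lemma}\label{lem:top}
Let $d\geq2$, and let $\Sigma\subseteq\mathcal S$ be a compact set that meets every complex line through the origin. Then $a^\dag b\notin\Pg$ for some $a,b\in\Sigma$.
\end{lemma}
\begin{proof}
Suppose that all these inner products lie in $\Pg$. Define $\chi$ on $\mathcal S$ by $\chi(e^{\ii\theta}a)=e^{\ii M\theta}$ for $a\in\Sigma$. If $e^{\ii\theta}a=e^{\ii\varphi}b$ with $a,b\in\Sigma$, then $a^\dag b=e^{\ii(\theta-\varphi)}$ is a point of $\Pg$ of modulus one, and so it lies in $\B$. Thus $\chi$ is well defined. Its graph is compact, so it is continuous. Along the loop $\theta\mapsto e^{\ii\theta}a$ it has winding number $M\neq0$. This is impossible, because $\mathcal S$ is simply connected.
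\end{proof}

\begin{theorem}\label{thm:rank}
For every integer $d\geq1$, we have $\alpha_C(d)=s_M^2\rho_d$ and
\[
0<\alpha_E(d)-\alpha_C(d)\leq23\sqrt d\,\bigl(\sin(\pi/M)\bigr)^{(d-1)/2}.
\]
\end{theorem}
\begin{proof}
Write $Q=A^\dag A$, where $A$ has columns $a_1,\ldots,a_n\in\C^d$. Then
\begin{equation}\label{supp}
\sqrt v=\max_{u\in\mathcal S}\max_{x\in\B^n}\re(u^\dag Ax)=\max_{u\in\mathcal S}\sum_j\sigma(a_j^\dag u).
\end{equation}

\emph{Step 1: the lower bound on $\alpha_C(d)$.} Discard zero columns and scale so that $\sum_j\|a_j\|=1$. Let $X\in\mathcal C_n$ with $Q\cdot X>0$. Write $X=Y^\dag Y$, where $Y$ has unit columns $y_j$ and at least $d$ rows. Since $\|YA^\dag\|_F^2=Q\cdot X$, there is a polar decomposition
\[
YA^\dag=\sqrt{Q\cdot X}\;TW,\qquad T^\dag T=I,\quad W\succeq0,\quad\|W\|_F=1.
\]
Put $z_j=T^\dag y_j$, so that $\sum_jz_ja_j^\dag=\sqrt{Q\cdot X}\,W$. Let $\mu$ place mass $\|a_j\|$ at $(a_j/\|a_j\|,z_j)$. Then
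\begin{equation}\label{meas}
V(\mu)=\sqrt v,\qquad U(\mu,W)=\sqrt{Q\cdot X},\qquad|X_{jk}-z_j^\dag z_k|\leq(1-\|z_j\|^2)^{1/2}.
\end{equation}
The last bound holds because the difference equals $y_j^\dag(I-TT^\dag)y_k$. Lemma \ref{lem:eq} now gives $\alpha_C(d)\geq s_M^2\rho_d$.

\emph{Step 2: the upper bounds.} Let $a_1,\ldots,a_n$ be independent and uniform on $\mathcal S$, and put $\Delta=\sqrt v-ns_M\sqrt{\rho_d/d}$. By \eqref{sph} and \eqref{supp}, $\Delta\geq0$, and $\Delta$ is the supremum over $u$ of a sum of independent centered variables. Let $\eta_j,\eta_j'$ be independent real standard Gaussians. Gaussian symmetrization and the Sudakov--Fernique inequality \cite{Vershynin} give
\[
\E\Delta\leq\sqrt{2\pi}\;\E\max_{u\in\mathcal S}\sum_j\eta_j\sigma(a_j^\dag u)
\leq\sqrt{2\pi}\;\E\max_{u\in\mathcal S}\re\sum_j(\eta_j+\ii\eta_j')a_j^\dag u\leq2\sqrt{\pi n}.
\]
The comparison applies, conditionally on the $a_j$, because $\sigma$ is $1$-Lipschitz. The last step uses $\E\|\sum_j(\eta_j-\ii\eta'_j)a_j\|^2=2n$. By Markov's inequality, $\Delta\leq8\sqrt n$ with probability greater than $1/2$.

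The matrix $Q$ itself belongs to $\mathcal C_n$, and $Q\cdot Q\geq\Trace(Q)^2/d=n^2/d$. Hence, with probability greater than $1/2$,
\begin{equation}\label{rand}
\sqrt{v/(Q\cdot Q)}\leq s_M\sqrt{\rho_d}+8\sqrt{d/n}.
\end{equation}
Letting $n\to\infty$ proves $\alpha_C(d)=s_M^2\rho_d$. For $d=1$, the remaining claims follow from Theorem \ref{thm:sharp}, $\kappa_M<1$ and $\alpha_E(1)\leq1$. So assume $d\geq2$.

Put $t=(\sin(\pi/M))^{1-d}$ and $n=\lfloor t\rfloor\geq t/2$. The polygon $\Pg$ contains the disk of radius $\cos(\pi/M)$, so $\Pr(a_j^\dag a_k\notin\Pg)\leq t^{-2}$ for $j\neq k$. Since $\binom n2t^{-2}<1/2$, some outcome satisfies both $Q\in\mathcal E_n$ and \eqref{rand}. For this outcome $v_E\geq Q\cdot Q$, whence
\[
\sqrt{\alpha_E(d)}-\sqrt{\alpha_C(d)}\leq8\sqrt{2d/t}.
\]
Both square roots are at most one, and $16\sqrt2<23$. This gives the upper bound.

\emph{Step 3: strictness.} Clearly $\alpha_E(d)\geq\alpha_C(d)$. Suppose that equality holds, and take instances with $v/v_E\to s_M^2\rho_d$. Apply Step 1 to their optimal matrices $X\in\mathcal E_n$ to obtain pairs $(\mu_l,W_l)$. Along a subsequence, $\mu_l\to\mu$ weakly and $W_l\to W$. Then $U(\mu_l,W_l)\to U(\mu,W)$. Also $V(\mu_l)\to V(\mu)$, because the functions $u\mapsto\int\sigma(a^\dag u)\,d\mu_l$ are $1$-Lipschitz and converge pointwise. So $(\mu,W)$ attains equality in Lemma \ref{lem:eq}. Let $\Sigma$ be the set given there.

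For $a,b\in\Sigma$, the points $(a,a)$ and $(b,b)$ are limits of atoms of $\mu_l$. Along these atoms, $z_j\to a$ and $z_k\to b$. Since $\|a\|=1$, \eqref{meas} gives $X_{jk}\to a^\dag b$. Hence $a^\dag b\in\Pg$ for all $a,b\in\Sigma$, which contradicts Lemma \ref{lem:top}.
\end{proof}

\section{Further discussions on unrestricted rank}

The ratios $\alpha_C(\infty)$ and $\alpha_E(\infty)$ are the limits of the nonincreasing sequences $\alpha_C(d)$ and $\alpha_E(d)$. Theorem \ref{thm:rank} therefore has the following consequence.

\begin{corollary}\label{cor}
For every $\gamma\geq1$, we have $\alpha_E(\infty)=\alpha_C(\infty)=\frac\pi4s_M^2$.
\end{corollary}

An algorithm based on \eqref{ECSDP} might still do better when it is measured against $v$ instead of $v_E$. To exclude this, we use the following result. It combines Theorem 2.1, the construction in Section 3.1, and Lemma 3.3 of the arXiv version of \cite{BRS}.

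\begin{theorem}[\cite{BRS}]\label{thm:BRS}
Let $0<\tau<1$. For each $m$, let $\|\cdot\|_{(m)}$ be a norm on $\C^m$ that is at most $\|\cdot\|$ and equals one on the standard basis vectors. Suppose that for every $\varepsilon>0$ there is a $\delta>0$, independent of $m$, such that $\|b\|_{\ell_4}\leq\delta\|b\|$ implies $\|b\|_{(m)}\leq(\tau+\varepsilon)\|b\|$. Then for every $\varepsilon>0$ there is an $m$ with the following property. Given a subspace $\mathcal H\subseteq(\C^m)^N$ defined by linear equations with coefficients $0,\pm1$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(i)] $\mathcal H$ contains a point $(b_1,\ldots,b_N)$ in which every $b_i$ is a standard basis vector;
\item[(ii)] every $b\in\mathcal H$ with $\frac1N\sum_i\|b_i\|^2=1$ satisfies $\frac1N\sum_i\|b_i\|_{(m)}\leq\tau+\varepsilon$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:hard}
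Fix $M\geq3$, $\gamma\geq1$ and a factor $\alpha$ with $\frac\pi4s_M^2<\alpha\leq1$. It is NP-hard to approximate $v(Q)$ within the factor $\alpha$, for $Q\succeq0$ with entries in $\mathbb Q(\omega)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:red}(b), we may assume $\gamma=1$. Let $z$ be uniform on $\B^m$ and define
\[
\|b\|_{(m)}=\max_\theta\,\E\,\sigma(e^{\ii\theta}z^\top b).
\]
This is a norm. It is at most $(\E|z^\top b|^2)^{1/2}=\|b\|$, and it equals one on the standard basis vectors. Since $M\geq3$, we have $\E z_l=\E z_l^2=0$. Consider any sequence of unit vectors $b$, of any lengths, with $\|b\|_{\ell_4}\to0$. By Lyapunov's central limit theorem, $z^\top b$ tends in law to a standard complex Gaussian. The second moments are bounded, so \eqref{mean} gives $\E\sigma(z^\top b)\to s_M\sqrt\pi/2$. The same applies to $e^{\ii\theta}b$ for any choice of angles. Hence Theorem \ref{thm:BRS} applies with $\tau=s_M\sqrt\pi/2$. Choose $\varepsilon$ with $(\tau+\varepsilon)^2<\alpha$.

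Given $\mathcal H$, which we may assume nonzero, put $n=NM^m$. Define $J:\mathcal H\to\C^n$ by $(Jb)_{i,z}=z^\top b_i$, so that $\|Jb\|^2=\frac nN\sum_i\|b_i\|^2$. Let $Q$ be the orthogonal projector onto $J\mathcal H$. It can be computed over $\mathbb Q(\omega)$ in polynomial time. As in \eqref{supp},
\[
\sqrt{v/n}=\max\Bigl\{\frac1N\sum_i\E\,\sigma(z^\top b_i)\Bigm|b\in\mathcal H,~\frac1N\sum_i\|b_i\|^2=1\Bigr\}.
\]
Thus $v=n$ in case (i), and $v\leq(\tau+\varepsilon)^2n<\alpha n$ in case (ii).
\end{proof}

In particular, unless P=NP, no further cuts can raise the ratio in Corollary \ref{cor} while the relaxation remains solvable in polynomial time.

\section{Numerical values}

Table \ref{tab} evaluates the constants from their closed forms.

\begin{table}[ht]
\centering
\caption{Sharp constants for \eqref{WD}, valid for every $\gamma\geq1$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
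$M$&$\inf v_E/v_C=\kappa_M$&$\alpha_C(1)$&$\alpha_E(1)$&$\alpha_C(\infty)=\alpha_E(\infty)$\\
\midrule
3&0.7305&0.6839&0.9362&0.5371\\
4&0.8346&0.8106&0.9712&0.6366\\
6&0.9204&0.9119&0.9908&0.7162\\
8&0.9535&0.9496&0.9959&0.7458\\
16&0.9878&0.9872&0.9995&0.7754\\
\bottomrule
\end{tabular}
\end{table}

On the waveform instances in Table 1 of the arXiv version of \cite{Xu}, the enhancement lowers the bound by $2.1\%$ to $4.4\%$ for $M=3$, and by $0.2\%$ to $1.1\%$ for $M=6$. By Theorem \ref{thm:sharp}, the suprema over all instances are about $27\%$ and $8\%$.

By Remark \ref{rem:beam}, the capacity bound also applies to each beamforming instance in Table 2 of that version, and hence to the reported averages. Five of the six rows satisfy it. The row $(4,4,4,4)$, for which $M=16$, reports $39.3492$ for the enhanced bound and $39.8886$ for the classical one, while $39.8886\,\kappa_{16}>39.39$. These two numbers therefore cannot both be average optimal values of the relaxations as stated there. We do not know the cause of this small discrepancy.

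\section{Conclusions}

In this paper, we have determined how far the pairwise phase constraints of \cite{Xu} can tighten the classical relaxation of \eqref{WD}. The limit is the logarithmic capacity of the phase polygon, and objectives of rank one approach it. The question of \cite{Xu} on approximation ratios has a negative answer for unrestricted rank: unconditionally against the relaxation bound, and against the optimum unless P=NP. Under any fixed rank bound, the enhanced bound does have a strictly better worst-case ratio.

Two questions remain open. First, our proof of strictness for $2\leq d<\infty$ uses compactness, so it gives neither the value of $\alpha_E(d)$ nor a rounding scheme that attains it. Second, it would be interesting to find the analogue of $\kappa_M$ when the convex hulls of all triples of variables are imposed. For $M=3$ and $\gamma=1$, these hulls are described in \cite{Sinjorgo}.

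\end{document}
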